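# Separating wavelets from sinusoids without incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelets and sinusoids are the standard example of two bases that fail to be incoherent. This paper determines how severe that failure is. We consider signals of length $n$ made of $s$ Daubechies wavelets with $N$ vanishing moments, corrupted by $k$ adversarially chosen sinusoids. Every such signal can be recovered exactly in polynomial time if $sk<n/8$, and the constant $1/8$ is optimal. If $sk\log^5k\lesssim n$ and $s\gtrsim\log k$, the incoherence constant $\mu$ of the two models satisfies $1-\mu\asymp s^{-2N}k^{-(2N-1)}$, regardless of $n$. The best possible noise amplification is then of order $s^Nk^{N-1/2}$, and we attain it in nearly linear time. For Haar wavelets no logarithms are needed. For all other Daubechies wavelets the law provably changes when $s\ll\log k$.

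## 1 Introduction and problem statement

Let $n=2^m$ and fix the periodized Daubechies basis of $\mathbb C^n$ with $N$ vanishing moments, taken to full depth. The Haar, D4 and D8 bases have $N=1,2,4$. Let $\mathscr A_s$ be the set of combinations of at most $s$ wavelets, and $\mathscr B_k$ the set of vectors with at most $k$ nonzero Fourier coefficients. We observe

$$y=a^*+b^*+e^*,\qquad a^*\in\mathscr A_s,\quad b^*\in\mathscr B_k, \tag{1}$$

where $e^*$ is an arbitrary unmodelled error. The constant vector belongs to both bases, so its coefficient can never be recovered. We do not count it as a wavelet, and so signals have mean zero.

Mukhoty et al. (2021) approach (1) with APIS, which projects alternately onto the two models. Their analysis is governed by the incoherence constant

$$\mu(s,k)=\max\{|\langle a,b\rangle|^2: a\in\mathscr A_s,\ b\in\mathscr B_k,\ \|a\|=\|b\|=1\}$$

and requires $\mu<1/9$. For Haar wavelets, already $\mu(1,1)\ge4/\pi^2$. They therefore restrict the signals until $\mu$ becomes small. We keep all the signals and ask a different question.

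*How far below 1 does $\mu(s,k)$ stay, and can an efficient algorithm make full use of that gap?*

Write

$$\theta(s,k)=\sqrt{1-\mu(s,k)},\qquad \Lambda=s^Nk^{N-1/2}.$$

Thus $\theta$ is the sine of the smallest angle between the two models. We show that $\theta\asymp1/\Lambda$ in the range stated in the abstract, and that error $\mathcal O(\Lambda\|e^*\|)$ can be achieved efficiently.

**Key idea:** Compactly supported wavelets leave faint copies of their coarse coefficients throughout the high frequencies. The adversary can erase the low frequencies but cannot spoil most of the copies. We read each scale from a random high-frequency band. The readings at consecutive scales differ by spikes, sinusoids and a small error, and spikes and sinusoids are incoherent.

### 1.1 A guide to the paper

1. *How large can $s$ and $k$ be?* Theorem 1 gives the exact breakdown point $sk<n/8$.
2. *Must the signal be anti-concentrated or have a structured support?* No. Its positions and coefficients are arbitrary.
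3. *What does noise cost?* Theorem 2 bounds the amplification by $\mathcal O(\Lambda)$. Theorem 3 shows when no estimator can do better.
4. *What is left open?* For $N\ge2$ we do not determine the order of $\theta$ when $s\ll\log k$, or when $sk$ is within a factor $\log^5k$ of $n$. All results are one-dimensional, and running times count exact arithmetic operations.

**Table 1** Guarantees for wavelet-sparse signals under Fourier-sparse corruptions

| Signal | Condition | Guarantee | Reference |
|---|---|---|---|
| Haar, stratified and anti-concentrated | $k^4/s+sk^2/n\le1/9$ | exact recovery | Mukhoty et al. (2021) |
| Any $N$, unrestricted | $sk<n/8$ (sharp) | exact recovery | Theorem 1 |
| Haar, unrestricted | $sk\le cn$ | amplification $s\sqrt k$, optimal | Theorems 2, 3 |
| $N\ge2$, unrestricted | $sk\log^5k\le cn$ | amplification $s^Nk^{N-1/2}$, optimal if $s\ge C\log k$ | Theorems 2, 3 |

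## 2 The intuition, starting from Haar wavelets

**Why coherence does not prevent recovery.** A combination of $s$ Haar wavelets has at most $3s$ jumps. Taking differences turns it into spikes, while $k$ sinusoids remain $k$ sinusoids. APIS can separate these, and summing the spikes returns the signal. However, the summation can amplify noise by $\sqrt{sn}$. It is better first to average the data down to length about $sk$, the shortest length at which the spikes and sinusoids are still incoherent. The amplification is then $\sqrt{s\cdot sk}=s\sqrt k$.

**Why this cannot be improved.** Approximate the first harmonic by a staircase with $s$ steps. The staircase has frequencies $1+qs$, with amplitudes of order $1/(|q|s)$ for $q\neq 0$. Removing the largest $k$ of them leaves a remainder of norm about $1/(s\sqrt k)$.

**Why other wavelets need more.** Differencing does not turn a coarse D4 wavelet into a few spikes. One can still peel off the scales from fine to coarse, but each step may multiply the error by a constant. Over $\log k$ scales this gives the wrong power of $k$. We use peeling only for a rough estimate and then correct it by a telescoping sum, in which errors add. The sum converges because, for $N\ge2$, a typical high-frequency copy is stronger than it would be for a spline of order $N$.

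## 3 Related work and contributions

### 3.1 Summary of contributions

For every Daubechies basis we obtain a sharp support uncertainty principle against the Fourier basis, and a decoder that reaches the uniqueness threshold. Our main results are the order of the smallest angle between the two sparse models and a fast decoder with matching stability. We know of no earlier determination of this angle, even for Haar wavelets.

### 3.2 Guarantees based on coherence

Donoho and Stark (1989) proved the uncertainty principle for spikes and sinusoids. Donoho and Huo (2001), Elad and Bruckstein (2002) and Ghobber and Jaming (2011) treat general pairs of bases through their largest inner product. Hegde and Baraniuk (2012) analyze projection methods under incoherence of secants.

**Comparison:** For full-depth wavelets the largest inner product is of constant order, so these conditions admit at most a bounded number of terms. We use such arguments only inside a subroutine (Lemma 1).

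### 3.3 Coherent pairs with restricted supports

Donoho and Huo (2001) treat Meyer wavelets and sinusoids one subband at a time. Borup et al. (2008) recover structured supports in unions of wavelet and Wilson bases. Alberti and Ammari (2017, Proposition 3) prove an uncertainty principle for two-dimensional Haar wavelets against a band of low frequencies, with an unspecified stability constant. Mukhoty et al. (2021, Sect. 6.4) use the local coherence bounds of Krahmer and Ward (2014), and suggest that some restriction on the signal is needed.

**Comparison:** We restrict neither support. The first condition in Table 1 forces $k\le n^{1/6}$, whereas Theorem 1 allows every $k<n/(8s)$. Excluding the constant vector turns out to be the only restriction needed.

### 3.4 Algebraic methods

Vetterli et al. (2002) differentiate piecewise polynomials to obtain spikes, which they locate by Prony's method. ProSparse (Dragotti and Lu 2014) applies Prony's method to uncorrupted runs of samples. It separates $k$ sinusoids from $s$ atoms of support length at most $L$ when $(2k+L-1)s<n$. Oñativia et al. (2015) adapt this approach to cosine and Haar bases.

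**Comparison:** At full depth $L=n$, so the ProSparse condition is never met. Theorem 1 borrows the idea of uncorrupted runs, and applies it to a reweighted spectrum at each scale. The differencing in Sect. 2 is that of Vetterli et al. Our use of random bands resembles the hashing step of sparse Fourier transforms (Hassanieh et al. 2012).

## 4 LAPS: level-wise alternating projections on subbands

**Adversary model:** The adversary chooses $b^*$ and $e^*$ knowing $a^*$ and the algorithm. Only the algorithm's random seed is hidden, and Theorem 2 also gives a deterministic version.

**Notation:** Throughout, $s\ge1$, $k\ge2$, logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ depend only on $N$. Let $\zeta(\omega)=\exp(-2\pi\mathrm i\omega)$. For $x\in\mathbb C^M$, put

$$\hat x(\xi)=M^{-1/2}\sum_u x(u)\zeta(u\xi/M),$$

an $M$-periodic function on $\mathbb Z$. The cyclic difference $\Delta$ multiplies $\hat x(\xi)$ by $1-\zeta(\xi/M)$.

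**Filters:** For a trigonometric polynomial $F$, define $F^\uparrow:\mathbb C^{2^j}\to\mathbb C^{2^{j+1}}$ and its adjoint $F^\downarrow$ by

$$\widehat{F^\uparrow w}(\xi)=F(\omega)\hat w(\xi),\qquad \widehat{F^\downarrow v}(\xi)=\overline{F(\omega)}\,\hat v(\xi)+\overline{F(\omega+\tfrac12)}\,\hat v(\xi+2^j),$$

where $\omega=\xi/2^{j+1}$. These are convolutions with a fixed finite filter, combined with upsampling or downsampling. Hence they are bounded on $\ell_1$ and $\ell_2$ and enlarge supports by at most a constant factor. The map $F^\downarrow$ does not increase the number of frequencies, and $F^\uparrow$ at most doubles it.

**Wavelets:** The Daubechies low-pass filter (Daubechies 1992, Chap. 6) is $H=(1+\zeta)^NS$, where $S$ is a trigonometric polynomial with

$$|S(\omega)|^2=4^{-N}\sum_{r=0}^{N-1}\binom{N-1+r}{r}\sin^{2r}(\pi\omega). \tag{2}$$

It satisfies $|H(\omega)|^2+|H(\omega+\frac12)|^2=1$, and (2) gives $2^{-N}\le|S|\le1$. Put

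$$G(\omega)=\zeta(\omega)\overline{H(\omega+\tfrac12)},\qquad D(\omega)=\zeta(\omega)\overline{S(\omega+\tfrac12)}.$$

The wavelet transform is given by $c_m(x)=x$, $c_j=H^\downarrow c_{j+1}$ and $d_j=G^\downarrow c_{j+1}$. The maps $W_j=(H^\uparrow)^{m-j-1}G^\uparrow$ are isometries with orthogonal ranges, and $x-\sum_{j<m}W_jd_j(x)$ is constant. Let

$$V_j=\{x:d_i(x)=0\text{ for all }i\ge j\},\qquad U_j(x)=\Delta^Nc_j(x).$$

**Reading a level from a band:** Define

$$\Phi_j(\xi)=\frac{(1-\zeta(\xi/n))^N}{\prod_{h=j+1}^mS(\xi/2^h)}.$$

For $x\in V_j$, the product $\Phi_j\hat x$ equals $\widehat{U_j(x)}$ and so has period $2^j$ (Lemma 2). Its periods are the copies mentioned in Sect. 1. In the reverse direction, define $T_j:\mathbb C^{2^j}\to\mathbb C^n$ by $\widehat{T_jw}(\xi)=\hat w(\xi)/\Phi_j(\xi)$ for $\xi\not\equiv0\pmod n$, and $\widehat{T_jw}(0)=0$.

Let $\phi(x)=\exp(-1/x)$ for $x>0$ and $\phi(x)=0$ otherwise. We use the standard Gevrey cutoff

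$$\chi(\omega)=\frac{\phi(1-|\omega|)}{\phi(1-|\omega|)+\phi(|\omega|)}.$$

It vanishes outside $(-1,1)$ and is at least $1/2$ on $[-\frac12,\frac12]$. Its integer translates sum to 1, and $|\chi^{(p)}|\le C^{p+1}(p!)^2$. Given an integer $\ell_j$, the *readout* $R_j:\mathbb C^n\to\mathbb C^{2^j}$ is

$$\widehat{R_jx}(\eta)=\sum_{\xi\in\mathbb Z,\ \xi\equiv\eta\ (2^j)}\chi(\xi/2^j-\ell_j)\,\Phi_j(\xi)\,\hat x(\xi).$$

It sees only the band $I_j=\{\xi:|\xi/2^j-\ell_j|<1\}$. Put $\Gamma_j=R_{j+1}-S^\uparrow R_j$.

**Parameters:** With constants $C_0,C_1$ chosen in Appendix D, set

$$J=\lceil\log(C_0sk)\rceil,\qquad j_0=J-\lceil\log(40k)\rceil.$$

For $j_0\le j\le J$, write $t=t_j=J-j+1$ and

$$L_j=2^tt^5,\qquad \kappa_j=\lfloor 40k/(2^tt^3)\rfloor,\qquad \sigma_j=C_1st^3.$$

Draw one uniform $\upsilon\in[0,1)$ and set $\ell_j=L_j+\lfloor L_j\upsilon\rfloor$.

**Projections:** The routine $\mathrm{APIS}(z,\sigma,\kappa)$ starts from $v=0$ and repeats two steps. It sets $g$ to the best approximation of $z-v$ by $\kappa$ sinusoids, and then sets $v$ to the best $\sigma$-sparse approximation of $z-g$. Given a tolerance $\epsilon>0$, it returns $v$ after $\lceil\log(2+2m\|z\|/\epsilon)\rceil$ rounds.

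**Algorithm 1** LAPS

1. *Fine levels.* For $J\le j<m$, set $\tilde d_j=\mathrm{APIS}(d_j(y),s,k)$. Put $\tilde a=\sum_{j\ge J}W_j\tilde d_j$. If $N=1$, return $\tilde a+T_J\,\mathrm{APIS}(U_J(y),3s,k)$.
2. *Rough pass.* For $j=J-1,\dots,j_0$, set $\tilde d_j=\mathrm{APIS}(D^\downarrow R_{j+1}(y-\tilde a),s,\kappa_{j+1})$ and add $W_j\tilde d_j$ to $\tilde a$.
3. *Correction.* For $j_0\le j<J$, set $\tilde p_j=\mathrm{APIS}(\Gamma_j(y-\tilde a),\sigma_j,\kappa_{j+1}+2\kappa_j)$.
4. Return $\tilde a+T_{j_0}R_{j_0}(y-\tilde a)+\sum_{j_0\le j<J}T_{j+1}\tilde p_j$.

## 5 Breakdown point, stable recovery and optimality

Complete proofs are in the appendices.

### 5.1 Exact recovery

**Theorem 1** *For every $N\ge1$ the following hold.*

1. *Every non-constant $x\in\mathbb C^n$ satisfies $\max_j\|d_j(x)\|_0\cdot\|\hat x\|_0\ge n/2$.*
2. *If $e^*=0$ and $sk<n/8$, a deterministic polynomial-time algorithm recovers $a^*$ from (1).*
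3. *If $s\le n/8$ is a power of two and $sk\ge n/8$, two distinct signals in $\mathscr A_s$ can produce the same noiseless observation.*

### 5.2 Unmodelled errors

For a small enough constant $c$, consider the condition

$$sk\le cn\quad(N=1),\qquad\qquad sk\log^5k\le cn\quad(N\ge2). \tag{3}$$

**Theorem 2** *Assume (3). For every input (1) and every $\epsilon>0$, LAPS uses $\mathcal O(n\log n\cdot\log(n+\|y\|/\epsilon))$ operations. With probability at least $5/6$, its output satisfies*

$$\|a^{\rm out}-a^*\|\le C\,s^Nk^{N-1/2}\,(\|e^*\|+\epsilon).$$

*A deterministic polynomial-time variant satisfies such a bound on every input.*

**Proof** (*Sketch*) Let $f\in V_J$ be the coarse part of the error left by the rough pass. The identity

$$f=T_{j_0}R_{j_0}f+\sum_jT_{j+1}\Gamma_jf$$

holds for any choice of bands. Each $\Gamma_jf$ is nearly sparse, so APIS estimates it up to the noise in its two bands. The level with $t_j=t$ then contributes $\mathcal O(t^{3/2}0.9^t\Lambda)$ times the noise level, and these contributions are summable. See Appendix D.

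### 5.3 The angle between the two models

**Theorem 3** *Assume (3).*

1. *We have $\theta(s,k)\ge c/\Lambda$.*
2. *If $N=1$ or $s\ge C\log k$, then $\theta(s,k)\le C/\Lambda$. Hence*
$$1-\mu(s,k)\asymp s^{-2N}k^{-(2N-1)}.$$
*In this range, for every estimator and every $\nu>0$, some instance with $\|e^*\|\le\nu$ forces expected error at least $c\Lambda\nu$.*
3. *If $N\ge2$, then also $\theta(s,k)\ge C^{-s}k^{-(N-0.65)}$.*

For $s\le c\log k$, part 3 gives $1/\theta\le k^{N-0.6}$, which is polynomially smaller than $\Lambda$. So the requirement $s\gtrsim\log k$ in part 2 is necessary up to its constant. The construction for part 2 suggests why: it tracks isolated singularities through about $\log k$ scales, and spends a few wavelets on each scale.

## Appendix

## A Two basic tools

The first lemma is the usual analysis of alternating projections in the incoherent case.

**Lemma 1** *Let $z=v^*+g^*+w\in\mathbb C^M$ with $\|v^*\|_0\le\sigma$, $\|\widehat{g^*}\|_0\le\kappa$ and $\sigma\kappa\le M/64$. Then*

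$$\|\mathrm{APIS}(z,\sigma,\kappa)-v^*\|\le5\|w\|+\epsilon/m.$$

**Proof** If $u$ is $2\sigma$-sparse and $u'$ has at most $2\kappa$ frequencies, then

$$|\langle u,u'\rangle|\le\|u\|_1\|u'\|_\infty\le2\sqrt{\sigma\kappa/M}\,\|u\|\|u'\|\le\tfrac14\|u\|\|u'\|.$$

Let $g^+,v^+$ be the iterates following $v$. Since $v^+$ is at least as close to $z-g^+$ as $v^*$ is,

$$\|v^+-v^*\|^2\le2|\langle v^+-v^*,\,g^*-g^++w\rangle|.$$

Thus $\|v^+-v^*\|\le\frac12\|g^+-g^*\|+2\|w\|$. Likewise $\|g^+-g^*\|\le\frac12\|v-v^*\|+2\|w\|$. After $p$ rounds the error is therefore at most $4^{-p}\|v^*\|+4\|w\|$. The first display also gives $\|v^*\|\le2\|v^*+g^*\|\le2\|z\|+2\|w\|$, and the claim follows. ∎

**Lemma 2**

1. *For $x\in V_j$ we have $\Phi_j\hat x=\widehat{U_j(x)}$ and $U_{j+1}(x)=S^\uparrow U_j(x)$. If $x$ also has mean zero, then $T_jU_j(x)=x$.*
2. *For all $x$ we have $d_j(x)=D^\downarrow U_{j+1}(x)$. Also $T_{j+1}S^\uparrow=T_j$.*
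3. *For all $w$ we have $\|T_jw\|\le C2^{j(N-1/2)}\|w\|_1$.*

**Proof** Repeated use of $(1-\zeta(\omega))(1+\zeta(\omega))=1-\zeta(2\omega)$ gives

$$\Phi_j(\xi)\prod_{h=j+1}^mH(\xi/2^h)=(1-\zeta(\xi/2^j))^N. \tag{4}$$

For $x\in V_j$ we have $\hat x(\xi)=\widehat{c_j(x)}(\xi)\prod_{h=j+1}^mH(\xi/2^h)$. Parts 1 and 2 follow from (4) and the identities $\Phi_{j+1}(\xi)=S(\xi/2^{j+1})\Phi_j(\xi)$ and $\overline G=\overline D\,(1-\zeta)^N$.

For part 3, let $\alpha_j(\eta)$ be the sum of $|\Phi_j(\xi)|^{-2}$ over $0<\xi<n$ with $\xi\equiv\eta\pmod{2^j}$. The squared moduli of the product of filters in (4) sum to 1 over each residue class. Hence, for $0<|\eta|\le2^{j-1}$,

$$\alpha_j(\eta)=|1-\zeta(\eta/2^j)|^{-2N}\le\big(2^j/(4|\eta|)\big)^{2N}.$$

For the remaining class, $\alpha_m(0)=0$ and

$$\alpha_j(0)=|S(0)|^2\alpha_{j+1}(0)+|S(\tfrac12)|^2\alpha_{j+1}(2^j)\le4^{-N}(\alpha_{j+1}(0)+1),$$

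so $\alpha_j(0)\le1$. Therefore $\sum_\eta\alpha_j(\eta)\le C4^{jN}$. Combine this with $|\hat w|\le2^{-j/2}\|w\|_1$. ∎

## B Exact recovery: a proof of Theorem 1

For $x\in\mathbb C^n$ and $\xi\in\mathbb Z_n$, define

$$Z_jx(\xi)=\sum_{\xi'\in\{\xi,\ \xi+2^j\}}\overline{D(\xi'/2^{j+1})}\,\Phi_{j+1}(\xi')\,\hat x(\xi').$$

The function $Z_jx$ has at most $2\|\hat x\|_0$ nonzero values. By Lemma 2, $Z_jx=\widehat{d_j(x)}$ whenever $x\in V_{j+1}$.

**Part 1.** Let $j$ be the largest index with $d_j(x)\ne0$, so that $x\in V_{j+1}$. Put $\sigma=\|d_j(x)\|_0$. By the Vandermonde determinant, $\widehat{d_j(x)}$ cannot vanish at $\sigma$ consecutive integers. It is thus nonzero at $n/\sigma$ or more points of $\mathbb Z_n$. Hence $2\|\hat x\|_0\ge n/\sigma$.

**Part 2.** Prony's method computes an $s$-sparse vector from any $2s$ consecutive Fourier coefficients in polynomial time (see Dragotti and Lu 2014, Sect. II).

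Proceed from $j=m-1$ down to $0$. Suppose the levels above $j$ have been recovered and subtracted from $y$. The remainder is $x+b^*$, where $x\in V_{j+1}$ and $d_j(x)=d_j(a^*)$. So $Z_j(x+b^*)$ agrees with $\widehat{d_j(a^*)}$ outside at most $2k$ points.

Of the $n$ cyclic runs of length $2s$, at most $4sk<n/2$ meet these points. Apply Prony's method to every run, discarding runs on which it fails. More than $n/2$ runs return $d_j(a^*)$, so a majority vote finds it.

**Part 3.** Let $2^j=2s$ and $x=W_j\mathbf 1$, a sum of $2s$ wavelets. Since $G(0)=0$, the transform $\hat x$ is supported on $\xi\equiv2^j\pmod{2^{j+1}}$. This set has $n/(4s)\le2k$ elements. Splitting both expansions in half gives $x=a-a'=b'-b$, with $a\neq a'$ in $\mathscr A_s$ and $b,b'\in\mathscr B_k$. Then $a+b=a'+b'$. The same $x$ shows that part 1 is sharp. ∎

## C Properties of the readouts

In this appendix $N\ge2$, $j_0\le j\le J$, $t=t_j$ and

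$$\rho=0.9\cdot2^{N-1/2}.$$

For small enough $c$, condition (3) gives $2L_j2^j=2^{J+2}t^5\le n$. Hence all possible bands lie in $(0,n)$, and $m-j>t$. No constant in this appendix depends on $C_0$ or $C_1$.

**Lemma 3** *Let $x\in\mathbb C^n$, $b\in\mathscr B_k$ and $\delta\in\mathbb C^{2^i}$ be fixed, where $j\le i<J$.*

1. *If $x\in V_j$, then $R_jx=U_j(x)$ and, for $j<J$, $\Gamma_jx=0$.*
2. *With probability at least $1-1/(20t^2)$, the vector $R_jb$ has at most $\kappa_j$ frequencies.*
3. $\mathbb E\|R_jx\|\le C\rho^t\|x\|$.
4. *We have $\|R_jW_i\|_{\rm op}\le C2^{N(i-j)}$ for every $\ell_j$, and $\mathbb E\|R_jW_i\delta\|\le C\rho^{i-j}\|\delta\|$.*

**Proof** Part 1 follows from Lemma 2, because the translates of $\chi$ sum to 1.

Each frequency lies in $I_j$ for at most two of the $L_j$ values of $\ell_j$. So $I_j$ contains at most $2k/L_j$ frequencies of $b$ on average. Markov's inequality gives part 2.

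For the remaining parts, Jensen's inequality gives

$$\|R_jx\|^2\le\sum_{\xi\in I_j}|\Phi_j(\xi)\hat x(\xi)|^2. \tag{5}$$

Put $Q_r(\omega)=\prod_{h=1}^r2^N|S(\omega/2^h)|$. Every factor is at least 1. Since $\log|S|$ is Lipschitz, $Q_r(\omega)\ge cQ_r(\ell_j)$ whenever $|\omega-\ell_j|<1$, uniformly in $r$.

The last $t$ binary digits of $\ell_j$ are independent and uniform. For $2\le h\le t$, the fractional part of $\ell_j/2^h$ lies in $[\frac14,\frac34)$ exactly when the digits of weights $2^{h-1}$ and $2^{h-2}$ differ. These events are independent and have probability $1/2$. On each of them, (2) gives $4^N|S(\ell_j/2^h)|^2\ge1+N/2\ge2$. Consequently

$$\mathbb E\,Q_r(\ell_j)^{-2}\le(3/4)^{r-1}\qquad(1\le r\le t). \tag{6}$$

On $I_j$ we have

$$|\Phi_j(\xi)|\le\frac{(2\pi\xi/2^j)^N}{Q_t(\xi/2^j)}\le \frac{CL_j^N}{Q_t(\ell_j)}.$$

Moreover $\mathbb E\sum_{\xi\in I_j}|\hat x(\xi)|^2\le2\|x\|^2/L_j$. By (5), (6) and Cauchy–Schwarz,

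$$\mathbb E\|R_jx\|\le CL_j^{N-1/2}(3/4)^{t/2}\|x\|.$$

Since $\sqrt{3/4}<0.9$, the powers of $t$ in $L_j$ can be absorbed. This proves part 3.

For part 4, let $r=i-j+1$. Lemma 2 at level $i+1$ gives

$$\Phi_j(\xi)\widehat{W_i\delta}(\xi)=M_r(\xi/2^j)\hat\delta(\xi),\qquad M_r(\omega)=\frac{(1-\zeta(\omega/2^r))^N\,G(\omega/2^r)}{\prod_{h=1}^rS(\omega/2^h)}. \tag{7}$$

On the band, $|M_r|\le C2^{Nr}/Q_r(\ell_j)$. The band is covered by two aligned blocks of length $2^j$. Modulo $2^i$, each is uniformly distributed among $2^{i-j}$ blocks. So $\sum_{\xi\in I_j}|\hat\delta(\xi)|^2$ is always at most $2\|\delta\|^2$, and its mean is at most $2^{1+j-i}\|\delta\|^2$. Both claims now follow from (5), (6) and Cauchy–Schwarz. ∎

The next lemma shows that finer wavelets disturb a readout only near their own positions.

**Lemma 4** *Let $j\le i<J$ and $\lambda\ge1$. For every $\ell_j$, the matrix $R_jW_i$ is a sum of two matrices. The first has at most $3\lambda$ nonzero entries per column. The second has operator norm at most $C2^{N(i-j)}\exp(-c\sqrt\lambda)$ on both $\ell_1$ and $\ell_2$.*

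**Proof** Since $S$ is periodic and has no real zeros, $|S(\omega+\mathrm i\beta)|\ge2^{-N}\exp(-C|\beta|)$ for real $\omega$ and $|\beta|\le c$. Hence $M_r$ is analytic and bounded by $C2^{Nr}$ on a strip whose width does not depend on $r$.

Put $F(\omega)=\chi(\omega-\ell_j)M_r(\omega)$ with $r=i-j+1$. Cauchy's estimates and the Leibniz rule give $|F^{(p)}|\le2^{Nr}C^{p+1}(p!)^2$. Integrating by parts $\lfloor c\sqrt{|x|}\rfloor$ times shows that $\check F(x)=\int F(\omega)\zeta(-x\omega)\,d\omega$ satisfies

$$|\check F(x)|\le C2^{Nr}\exp(-c\sqrt{|x|}). \tag{8}$$

By (7) and Poisson summation, the $(u,\tau)$ entry of $R_jW_i$ is

$$2^{(j-i)/2}\sum_{q\in\mathbb Z}\check F(u-2^{j-i}\tau+2^jq).$$

Put the terms whose argument has modulus at most $\lambda$ into the first matrix. Along a column, the arguments run once through a translate of $\mathbb Z$. So this matrix has at most $2\lambda+1$ nonzero entries per column.

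Along a row, the arguments run once through $2^{j-i}\mathbb Z$. Let $\gamma=C2^{Nr}\exp(-c\sqrt\lambda)$, with adjusted constants. By (8), the second matrix has absolute column sums at most $2^{(j-i)/2}\gamma$ and absolute row sums at most $2^{(i-j)/2}\gamma$. The column sums bound its $\ell_1$ norm, and Schur's test bounds its $\ell_2$ norm. ∎

## D Stable recovery: a proof of Theorem 2

Write $\nu=\|e^*\|+\epsilon$, $d_j=d_j(a^*)$ and $\delta_j=d_j-\tilde d_j$. Each $\delta_j$ is $2s$-sparse. We choose the integer $C_1$ first, then $C_0$, and finally the constant in (3).

### D.1 Fine levels and the Haar case

The vector $d_j(b^*)$ has at most $k$ frequencies, and $sk\le2^j/C_0$ for $j\ge J$. Lemma 1 gives $\|\delta_j\|\le5\|d_j(e^*)\|+\epsilon/m$ at these levels. By orthogonality,

$$\Big\|\sum_{j\ge J}W_j\delta_j\Big\|\le5\nu. \tag{9}$$

After step 1, the residual $y-\tilde a$ equals $a'+b^*+e'$, where

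$$a'=\sum_{j<J}W_jd_j,\qquad e'=e^*+\sum_{j\ge J}W_j\delta_j,\qquad\|e'\|\le6\nu.$$

The vector $e'$ does not depend on the seed.

If $N=1$, then $c_J(a^*)$ is a combination of at most $s$ Haar vectors. So $U_J(a^*)=U_J(a')$ is $3s$-sparse. By Lemma 1 it is estimated with a $6s$-sparse error of norm at most $C\nu$. By Lemma 2, applying $T_J$ recovers $a'$ to within $C2^{J/2}\sqrt s\,\nu\le Cs\sqrt k\,\nu$. Together with (9), this proves the error bound for Haar wavelets.

From now on $N\ge2$.

### D.2 Good bands

By Lemma 3 and Markov's inequality, with probability at least $1-\sum_{t\ge1}2/(20t^2)>5/6$ we have

$$\|\widehat{R_jb^*}\|_0\le\kappa_j\quad\text{and}\quad\|R_je'\|\le C\rho^{t_j}\nu\qquad\text{for all }j_0\le j\le J. \tag{10}$$

For the second inequality we use the bound $CL_j^{N-1/2}(3/4)^{t/2}\|e'\|$ from the proof of Lemma 3. The factor $20t^2$ from Markov's inequality is absorbed along with the other powers of $t$. No independence between levels is needed.

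Assume (10). Since $\kappa_{j_0}=0$, we have $R_{j_0}b^*=0$.

### D.3 The rough pass

By Lemmas 2 and 3, the input to APIS at level $j$ of step 2 is

$$d_j+D^\downarrow R_{j+1}b^*+D^\downarrow R_{j+1}\Big(e'+\sum_{j<i<J}W_i\delta_i\Big).$$

We have $s\kappa_{j+1}\le40\cdot2^j/C_0$, so Lemma 1 applies for large $C_0$. Using $\rho\le2^N$ and the operator norm bound of Lemma 3, we obtain

$$\|\delta_j\|\le C\Big(2^{Nt_j}\nu+\sum_{j<i<J}2^{N(i-j)}\|\delta_i\|\Big). \tag{11}$$

Choose $B=B(N)$ with $C\sum_{r\ge1}(2^N/B)^r\le1$. Downward induction on $j$ yields

$$\|\delta_j\|\le B^{t_j}\nu\qquad(j_0\le j<J). \tag{12}$$

### D.4 The correction

After step 2, the residual is $f+b^*+e'$, where

$$f=\sum_{i<j_0}W_id_i+\sum_{j_0\le i<J}W_i\delta_i.$$

This vector lies in $V_J$ and has mean zero, so $f=T_JR_Jf$. Since $T_{j+1}\Gamma_j=T_{j+1}R_{j+1}-T_jR_j$, we get

$$f=T_{j_0}R_{j_0}f+\sum_{j_0\le j<J}T_{j+1}\Gamma_jf. \tag{13}$$

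Fix $j_0\le j<J$ and put $t=t_j\ge2$. As $\Gamma_j$ vanishes on $V_j$,

$$\Gamma_jf=\Delta^NG^\uparrow\delta_j+\sum_{j<i<J}R_{j+1}W_i\delta_i-S^\uparrow\sum_{j\le i<J}R_jW_i\delta_i.$$

The first term is $Cs$-sparse. Apply Lemma 4 with $\lambda=C't^2$ to the other terms, of which there are at most $2t$. This gives $\Gamma_jf=p_j+w_j$ with $\|p_j\|_0\le Ct\lambda s$. By (12) and $\|\delta_i\|_1\le\sqrt{2s}\,\|\delta_i\|$,

$$\max\big(\|w_j\|,\ s^{-1/2}\|w_j\|_1\big)\le Ct\,(2^NB)^t\exp(-c\sqrt{C'}\,t)\,\nu.$$

Choose $C'$ so that the right side is at most $\nu$ for every $t$. Then choose $C_1$ so that $\|p_j\|_0\le C_1st^3=\sigma_j$.

The input to APIS in step 3 is $p_j+\Gamma_jb^*+(w_j+\Gamma_je')$. By (10), the last term has norm at most $C\rho^t\nu$. The middle term has at most $\kappa_{j+1}+2\kappa_j\le720k/(2^tt^3)$ frequencies. For large enough $C_0$,

$$\sigma_j(\kappa_{j+1}+2\kappa_j)\le720\,C_1sk\,2^{-t}\le2^{j+1}/64.$$

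Lemma 1 therefore gives $\|\tilde p_j-p_j\|\le C\rho^t\nu$. This difference is $2\sigma_j$-sparse, so

$$\|\tilde p_j-\Gamma_jf\|_1\le C\sqrt s\,t^{3/2}\rho^t\nu.$$

At the coarsest level, $2^{j_0}\le Cs$, and hence

$$\|R_{j_0}(y-\tilde a)-R_{j_0}f\|_1=\|R_{j_0}e'\|_1\le C\sqrt s\,\rho^{t_{j_0}}\nu.$$

Compare the output with (13), and apply (9) and part 3 of Lemma 2. This gives

$$\begin{aligned}\|a^{\rm out}-a^*\|&\le5\nu+C\sqrt s\,\nu\sum_{t\ge1}2^{(J-t)(N-1/2)}\,t^{3/2}\rho^t\\&=5\nu+C\sqrt s\,2^{J(N-1/2)}\nu\sum_{t\ge1}t^{3/2}\,0.9^t\ \le\ C\Lambda\nu,\end{aligned}$$

because $2^J\le2C_0sk$.

### D.5 Running time and derandomization

Each level uses $\mathcal O(1)$ fast transforms of length $n$. The lengths of the APIS inputs sum to $\mathcal O(n)$, and a round on length $M$ costs $\mathcal O(M\log M)$.

Taking $v^*=g^*=0$ in the proof of Lemma 1 shows that APIS enlarges norms by a factor of at most 4. Also $\|R_j\|_{\rm op}\le(2n)^N$. The recursion behind (11), applied to the estimates $\tilde d_j$, then bounds every APIS input by $n^C\|y\|$. This gives the stated running time.

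The seed produces at most $\sum_jL_j=\mathcal O(k\log^5k)$ distinct choices of bands, each with a known probability. Run all of them. Return an output that is the centre of a smallest ball containing outputs of total probability above $1/2$.

Outputs within $r=C\Lambda\nu$ of $a^*$ have total probability at least $5/6$. So the chosen ball has radius at most $2r$ and contains such an output. Its centre is within $3r$ of $a^*$. ∎

## E The angle: a proof of Theorem 3

Write $\theta=\theta(s,k)$. By definition, there are $a\in\mathscr A_s$, $b\in\mathscr B_k$ and $e$ with

$$a+b+e=0,\qquad\|a\|=1,\qquad\|e\|=\theta. \tag{14}$$

### E.1 Angles and estimation errors

LAPS returns $0$ on the input $y=0$. Apply Theorem 2 to (14) and let $\epsilon\to0$. This gives $1\le C\Lambda\theta$, which is part 1.

Multiplying (14) by $\pm\nu/\theta$ gives two instances with $y=0$ and noise of norm $\nu$. Their signals are $2\nu/\theta$ apart. Every estimator has expected error at least $\nu/\theta$ on one of them. For part 2, it remains to prove $\theta\le C/\Lambda$.

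### E.2 A nearly aligned pair for Haar wavelets

Choose $j\ge1$ with $2^j\le s+1<2^{j+1}$. Let $x\in V_j$ be the unit vector for which $\widehat{c_j(x)}$ is the indicator of $\xi\equiv1\pmod{2^j}$. It has mean zero, so $x\in\mathscr A_s$.

Here $|S|=1/2$, and so $|\Phi_j(\xi)|\ge4|\xi|/2^j$ for $|\xi|\le n/2$. Lemma 2 gives $|\hat x(\xi)|\le\pi/(2|\xi|)$, and $\hat x$ is supported on the points $1+2^jq$. Keep the $k$ frequencies with $-k/2<q\le k/2$. The remaining energy is at most $C4^{-j}/k$. Hence $\theta\le C/(s\sqrt k)$.

### E.3 A nearly aligned pair when $s\ge C\log k$

We use a smoothed spline with two knots. For odd $\xi$ with $|\xi|<k$, set

$$\hat g(\xi)=\chi(\xi/k),\qquad \hat x(\xi)=\frac{\hat g(\xi)}{n^N(1-\zeta(\xi/n))^N},$$

and let all other Fourier coefficients vanish. Then $x\in\mathscr B_k$ has mean zero, and $\|x\|\ge|\hat x(1)|\ge c$. Also $\Delta^Nx=n^{-N}g$ and $\|g\|^2\le k$.

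Let $\operatorname{dist}(u)$ be the distance from $u/n$ to $\frac12\mathbb Z$. The function $\check\chi$ decays as in (8), so Poisson summation gives

$$|g(u)|\le Ckn^{-1/2}\exp\big(-c\sqrt{k\operatorname{dist}(u)}\big).$$

For $\lambda\ge1$, call $u$ *near* if $k\operatorname{dist}(u)<\lambda$, and *far* otherwise. The far entries of $g$ have energy at most $Ck\exp(-c\sqrt\lambda)$.

Let $F=H\,\overline{(1+\zeta)}^{\,N}$. The definitions give $U_j=F^\downarrow U_{j+1}$ and $\|F^\downarrow\|_{\rm op}\le2^N$. Hence

$$d_j(x)=n^{-N}D^\downarrow(F^\downarrow)^{m-j-1}g.$$

The operator acting on $g$ has norm at most $C2^{-jN}$. Since the filters are finite, entry $u$ of $g$ influences only coefficients within cyclic distance $C$ of $2^ju/n$. Thus the near entries produce at most $C(1+\lambda2^j/k)$ coefficients. The far entries produce energy at most $C4^{-jN}k\exp(-c\sqrt\lambda)$.

Let $s'=\lfloor s/C''\rfloor$ for a large constant $C''$, and put $J'=\lceil\log(s'k)\rceil$. At each level $j<J'$, keep the contribution of the near entries, with $\lambda=2^{(J'-j)/2}$. Discard all levels $j\ge J'$. The number of wavelets kept is at most

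$$C(J'+s')\le C(\log k+s')\le s.$$

The energy discarded is at most

$$Ck\,4^{-J'N}\Big(1+\sum_{t\ge1}4^{tN}\exp(-c2^{t/4})\Big)\le Ck\,(sk)^{-2N}=C\Lambda^{-2}.$$

Since $\|x\|\ge c$, this proves $\theta\le C/\Lambda$ and completes part 2.

### E.4 Signals with few wavelets

Let $N\ge2$, return to (14), and put $d_j=d_j(a)$. On the input $y=0$ all estimates vanish. Letting $\epsilon\to0$ in (9) shows that $\sum_{j\ge J}W_jd_j$ has norm at most $5\theta$. So $e'=e+\sum_{j\ge J}W_jd_j$ has norm at most $6\theta$.

For $j_0\le j\le J$, define

$$x_j=e'+\sum_{j\le i<J}W_id_i,\qquad X_j=\theta+\sum_{j\le i<J}\rho^{i-J}\|d_i\|.$$

Lemma 3 gives $\mathbb E\|R_jx_j\|\le C\rho^{J-j}X_j$. By Markov's inequality and part 2 of that lemma, we can choose $\ell_j$ so that $\|R_jx_j\|\le C\rho^{J-j}X_j$ and $R_jb$ has at most $\kappa_j$ frequencies. Applying $R_j$ to (14) gives

$$U_j(a)+R_jb+R_jx_j=0. \tag{15}$$

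For $j>j_0$, apply $D^\downarrow$ to (15) and use Lemma 1 with input $0$ and $\epsilon\to0$. We obtain $\|d_{j-1}\|\le C\rho^{J-j}X_j$, and therefore $X_{j-1}\le CX_j$. When $d_{j-1}=0$ we have $X_{j-1}=X_j$ instead. At most $s$ levels are nonzero, so

$$X_{j_0}\le C^s\theta.$$

At $j=j_0$, equation (15) reads $U_{j_0}(a)=-R_{j_0}x_{j_0}$. By Lemma 2, the levels below $j_0$ have total norm at most $C2^{j_0N}\rho^{J-j_0}X_{j_0}$. By the definition of $X_{j_0}$, the levels from $j_0$ to $J-1$ have total norm at most $\rho^{J-j_0}X_{j_0}$.

Finally, $2^{j_0}\le Cs$, $2^{J-j_0}\le80k$ and $\rho\le2^{N-0.65}$. Adding the three groups of levels gives

$$1=\|a\|\le Cs^Nk^{N-0.65}\,C^s\theta.$$

Absorbing $Cs^N$ into $C^s$ proves part 3. ∎
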